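\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{mathtools,amsthm,amssymb,fullpage,natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\Av}{Av}
\DeclareMathOperator{\supp}{supp}
\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\pre}{\mathrm{pre}}
\newcommand{\post}{\mathrm{post}}
\newcommand{\step}[1]{\par\medskip\noindent\underline{#1}}

\title{Exact Single Descent for Synthetic Control in Gaussian Panels,\\ and Double Descent Outside Them}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
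\maketitle

\begin{abstract}
Spiess, Imbens, and Venugopal observe that the imputation error of synthetic control falls steadily as control units are added, without the peak seen in linear regression. We ask whether this single descent is an exact law for a natural class of panels. We show that it is one for independent Gaussian units with a common mean and an arbitrary common covariance over time. For any number of periods and controls, one more control weakly lowers the expectation of every convex loss. This holds for minimum-norm weights and for every fixed ridge penalty. It follows from a stronger property: the norm of the weights and the size of the imbalance along each principal direction decrease jointly in stochastic order. We then show that convex weights and exchangeable units do not suffice. If units are drawn independently from a mixture of two Gaussian laws, synthetic control can have a double descent with an arbitrarily high peak.
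\end{abstract}

\section{Introduction}

We study how the risk of synthetic control changes when one unit joins the donor pool. The usual concern is overfitting. A larger pool offers more ways to match noise in the pre-treatment outcomes, and the standard advice is therefore to limit its size \citep{adh,abadie,av}.

\citet{siv} give evidence in the other direction. In the California smoking data, the average error of minimum-norm synthetic control falls with each added state, including where the pre-treatment fit becomes perfect. They call this single descent. They prove that the estimator is a convex average of the estimators that omit one control. From this they deduce a fall in average risk, under the assumption that permuting the averaging weights does not improve performance. That assumption is itself a comparison of risks, and they leave primitive conditions open.

Our main result is that single descent holds exactly in Gaussian panels. Units are independent draws from one Gaussian law over time paths, and this law is unrestricted. It may contain any number of factors, trends, and serially correlated noise. Each added control then makes the entire path of imputation errors smaller in convex order. There is no approximation error and no condition relating the number of controls to the number of periods. Moreover, the loss from imbalance and the loss from the noise of the controls each decrease, so the size of the pool involves no trade-off between them.

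We next show that the distribution of units matters. With independent and identically distributed units, a small share of which are very noisy, risk can fall, rise by an arbitrarily large factor, and fall again. The model-averaging property holds in this example, as it always does, so it cannot account for single descent on its own. Risk can also rise by an arbitrarily large factor with Gaussian controls, if the target has an unusual pre-treatment path. For practice, these results separate two reasons for restricting a donor pool. Its size alone does no harm in the Gaussian benchmark, while heterogeneous noise and selection of the target can do a great deal.

Besides \citet{siv}, the closest work is \citet{ferman}, who shows in factor models that many controls need not cause overfitting as the numbers of periods and controls diverge. \citet{zhang} establish asymptotic optimality of the weights. These results allow more general distributions than ours, but do not compare two finite pools. Exact monotonicity in sample size is known for optimally tuned isotropic ridge regression \citep{nakkiran} and for some maximum-likelihood estimators \citep{sellke}, and it fails for empirical risk minimization in general \citep{loog}. Nested convex constraints also need not order least-squares risk in the expected way \citep{alghattas}. Geometrically, we project a Gaussian point onto a Gaussian polytope. \citet{kz} compute the probability that the point lies in the polytope, and \citet{kt} prove that expected face numbers are monotone in the number of points. We know of no earlier monotonicity result for the weights of this projection or for its out-of-sample error.

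Section~\ref{sec:single} states single descent for Gaussian panels. Section~\ref{sec:double} gives the two counterexamples. Section~\ref{sec:order} presents the stochastic ordering behind the main result, and Section~\ref{sec:conclusion} concludes. All proofs are in the appendix.

\section{Single Descent for Gaussian Panels}
\label{sec:single}

In this section, we define the estimator, explain why monotonicity is not mechanical, and state the main result.

\subsection{Setup and Estimator}

Unit $i=0$ is the target and units $i=1,2,\ldots$ are controls. Each has untreated outcomes $y_i=(y_i^\pre,y_i^\post)\in\R^T\times\R^S$. Write $\W_N=\{w\in[0,1]^N;\sum_iw_i=1\}$. Fix a positive semi-definite matrix $V\in\R^{T\times T}$ and a penalty $\eta\geq0$. We let $\hat w^N$ be the minimizer of smallest Euclidean norm of
\begin{equation}\label{eq:criterion}
\Big\|y_0^\pre-\sum_{i=1}^Nw_iy_i^\pre\Big\|_V^2+\eta\|w\|^2
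\qquad\text{over }w\in\W_N,
\end{equation}
where $\|a\|_V^2=a'Va$. The choice $V=\I$, $\eta=0$ is the minimum-norm estimator of \citet{siv}. The error path and the out-of-time risk are
\[
\hat\delta^N=y_0-\sum_{i=1}^N\hat w_i^Ny_i\in\R^{T+S},
\qquad
R(N)=\E\|\hat\delta^{N,\post}\|^2.
\]

\begin{assumption}[Gaussian panel]\label{asm}
The $y_i$ are independent, with $y_i\sim\mathcal N(\nu,\Sigma)$ for $i\geq1$ and $y_0\sim\mathcal N(\nu,\tau^2\Sigma)$, for some $\nu\in\R^{T+S}$, positive semi-definite $\Sigma$, and $\tau>0$.
\end{assumption}

The leading case is $\tau=1$. A target that averages $n_1$ treated units has $\tau^2=1/n_1$. The assumption covers the factor model $y_{it}=\nu_t+\lambda_i'f_t+\varepsilon_{it}$ whenever the pairs $(\lambda_i,\varepsilon_i)$ are iid Gaussian across units given the factors. The factor path itself is arbitrary, since we can condition on it.

\subsection{Motivating Example}

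Let $S=1$, and let $\beta$ and $\sigma_\varepsilon^2$ be the slope and residual variance in the population regression of $y_1^\post$ on $y_1^\pre$. Under Assumption~\ref{asm},
\begin{equation}\label{eq:decomp}
R(N)=\E\big[(\beta'\hat\delta^{N,\pre})^2\big]+\sigma_\varepsilon^2\big(\tau^2+\E\|\hat w^N\|^2\big).
\end{equation}
A new control cannot raise the minimum of \eqref{eq:criterion}, but neither term in \eqref{eq:decomp} is that minimum. In a given sample, both can deteriorate at once.

Take $T=2$, $V=\I$, $\eta=0$, a target at $(0,0)$, and controls at $(-1,4)$ and $(1,4)$. The weights are equal and the first period is matched exactly. A third control at $(1,1)$ receives all the weight. It doubles $\|\hat w\|^2$ and opens a gap in the first period, which may be the only period that predicts the future. Configurations close to this one have positive probability under any non-degenerate Gaussian law. Single descent therefore has to come from a cancellation across samples.

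\subsection{Theoretical Properties}

Our main result is that this cancellation always takes place.

\begin{proposition}[Single descent]\label{prop:single}
Under Assumption~\ref{asm}, for all $T,S,N\geq1$, all $V$ and $\eta$, and every convex $\ell:\R^{T+S}\to[0,\infty)$,
\[
\E\ell(\hat\delta^{N+1})\leq\E\ell(\hat\delta^N).
\]
In addition, $\Pr(\|\hat w^{N+1}\|>a)\leq\Pr(\|\hat w^N\|>a)$ for every $a$.
\end{proposition}

In particular, the matrix $\E[\hat\delta^N\hat\delta^{N\prime}]$ is non-increasing in the positive semi-definite order, and each term in \eqref{eq:decomp} is non-increasing. Root-mean-squared error is a convex loss, so the result applies to the expectation of the curve in \citet{siv}, which averages this error over all donor subsets of a given size. It also covers synthetic control with an intercept: take $V=\I-\1\1'/T$ and note that the error of that estimator is a linear function of $\hat\delta^N$.

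Non-negativity of the weights is essential. Suppose that we drop it, with $\Sigma=\I$, $V=\I$, and $\eta=0$. At $N=T+1$ the weights then involve the inverse of a square Gaussian matrix, and the risk is infinite.

With non-negative weights, the descent continues to the risk of an oracle who knows $\nu$ and $\Sigma$.

\begin{proposition}[Limit of the descent]\label{prop:limit}
Under Assumption~\ref{asm}, if $V$ is positive definite, then $R(N)$ decreases to $\tr\Var(y_0^\post\mid y_0^\pre)$ as $N\to\infty$.
\end{proposition}

\section{Double Descent for Heterogeneous Panels}
\label{sec:double}

We now relax Assumption~\ref{asm} in two ways. Throughout this section, $V=\I$, $\eta=0$, and $S=1$.

\subsection{Units with Different Noise Levels}

Let $y_i=\omega_i\xi_i$ for all $i\geq0$. Here $\xi_i\sim\mathcal N(0,\I_{T+1})$, the scale $\omega_i$ equals $T$ with probability $T^{-2}$ and $1$ otherwise, and all these variables are independent. The target and the controls are thus iid, and each outcome has variance below two. Write $R_T(N)$ for the risk.

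\begin{proposition}[Double descent with iid units]\label{prop:double}
As $T\to\infty$,
\[
R_T(1)\to4,\qquad R_T(2)\to\tfrac52,\qquad R_T(2T^3)\to\infty.
\]
For every fixed $T\geq2$, $R_T(N)\to2-T^{-2}$ as $N\to\infty$.
\end{proposition}

To see the mechanism, note that a noisy control needs only a small weight to affect the fit. The quiet controls absorb the remaining weight, so the adding-up constraint no longer regularizes. What remains resembles non-negative least squares on the noisy controls. At $N=2T^3$ there are about $2T$ of them, which is the threshold at which Gaussian vectors begin to span $\R^T$ positively \citep{wendel}. The same threshold appears for portfolios without short sales \citep{kondor}.

For iid units, the permutation condition in Proposition~5 of \citet{siv} implies $R(N)\leq R(N-1)$. For large $T$, that condition must therefore fail here at some $N$, however the averaging weights are chosen.

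\subsection{A Selected Target}

Next let $T=2$, and let the controls be random walks $y_{it}=\xi_{i1}+\dots+\xi_{it}$ with iid standard normal steps. The target is another such walk, with a constant $\Delta$ added to its first-period outcome only. All units are Gaussian, and $y_{i3}\mid y_i^\pre\sim\mathcal N(y_{i2},1)$ for the target as well as for the controls.

\begin{proposition}[Ascent under selection]\label{prop:selection}
For every $N$, $R(N)\to5+\E[(\max_{1\leq i\leq N}\xi_{i1})^2]$ as $\Delta\to\infty$. Hence $R(N)/R(1)$ is unbounded over $N$ and $\Delta$.
\end{proposition}

Here the estimator matches a transitory shock to the target with a permanent shock to a control, and larger pools offer larger permanent shocks. The common mean in Assumption~\ref{asm} thus cannot be replaced by unconfoundedness given past outcomes.

\section{A Stochastic Ordering of Weights and Imbalance}
\label{sec:order}

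We return to Assumption~\ref{asm} and pass to principal coordinates. Let $\mu_1,\ldots,\mu_d$ be the positive eigenvalues of $\Sigma^{1/2}\diag(V,0)\Sigma^{1/2}$, and let $M=\diag(\mu_1,\ldots,\mu_d)$. Diagonalizing gives fixed matrices $F,F^\circ$ with
\[
y_i=\nu+Fx_i+F^\circ x_i^\circ,\qquad x_i\in\R^d,
\]
where $(x_i,x_i^\circ)$ is standard normal for a control and $\tau$ times standard normal for the target. The criterion \eqref{eq:criterion} becomes $r'Mr+\eta\|w\|^2$, where we write
\[
r=x_0-\sum_iw_ix_i,\qquad \rho=\sqrt{\tau^2+\|w\|^2},\qquad z=r/\rho.
\]
For fixed weights, the standardized imbalance $z$ is standard normal. We denote the values at the estimated weights by $\hat r^N,\hat\rho^N,\hat z^N$.

\begin{proposition}[Joint stochastic descent]\label{prop:order}
Under Assumption~\ref{asm}, for every continuous $f:[0,\infty)^{d+1}\to[0,\infty)$ that is non-decreasing in each argument,
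\[
\E f\big(|\hat z_1^N|,\ldots,|\hat z_d^N|,\hat\rho^N\big)
\quad\text{is non-increasing in }N.
\]
\end{proposition}

A larger pool thus spreads the weights more evenly and improves balance in every principal direction. The improvement in balance remains after we divide by the standard deviation that those weights would imply if they were fixed.

The proof removes one control gradually, by charging a rising price for its weight. A Kac--Rice formula \citep{aw} gives the average velocity of $(z,\rho)$ along this path. The eigenvalues enter through the Newton transformations of $M$, whose divergence identities are familiar from \citet{reilly}. The resulting expression has no evident sign. We integrate it by parts, which moves a term from the solutions with $k+1$ active controls to those with $k$, and then verify one inequality on spherical slices of the simplex.

Perfect fit needs no separate treatment. Many periods of idiosyncratic noise act like a ridge penalty, as in \citet{fp}. Ridge weights, and in turn minimum-norm weights, are therefore limits of unpenalized problems with more periods than controls.

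\section{Conclusion}
\label{sec:conclusion}

Single descent is an exact property of synthetic control in Gaussian panels, whatever the dependence over time. It does not follow from convex weights and exchangeability alone. Our guarantee averages over the target and the controls, and it holds $V$ and $\eta$ fixed. It does not rule out gains from trimming the pool on the basis of the data. It remains open which non-Gaussian laws share the property, and whether it survives data-driven choices of $V$ or $\eta$.

\appendix
\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:single}]
We use Proposition~\ref{prop:order}, which directly gives the claim about $\|\hat w^N\|$. The weights do not depend on the $x_i^\circ$. They are also unchanged if one coordinate of $x_i$ changes sign for all units. Hence $\hat\delta^N$ has the law of
\[
\hat\rho^N\Big(\sum_{l=1}^d\zeta_l|\hat z_l^N|F_l+F^\circ\xi\Big),
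\]
where $F_l$ is column $l$ of $F$, and the uniform signs $\zeta_l$ and the standard normal vector $\xi$ are independent of each other and of $(\hat z^N,\hat\rho^N)$.

If $\ell$ is convex and Lipschitz, then $f(a,\rho)=\E\ell(\rho(\sum_l\zeta_la_lF_l+F^\circ\xi))$ is continuous. It is even and convex in each argument separately, and so non-decreasing on $[0,\infty)^{d+1}$. Proposition~\ref{prop:order} gives the claim for such $\ell$. Every convex $\ell\geq0$ is an increasing limit of non-negative convex Lipschitz functions, so monotone convergence completes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:limit}]
Split the controls into consecutive blocks of size $d+1$. Given $x_0$, the convex hulls of the blocks contain $x_0$ independently and with the same positive probability. The number $K_N$ of such blocks among the first $N$ controls therefore diverges almost surely. Averaging their weights gives $r=0$ and $\|w\|^2\leq1/K_N$. For $\eta=0$ as well as $\eta>0$, it follows that $\hat r^N\to0$ and $\|\hat w^N\|\to0$.

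Since $\|\hat r^N\|_M^2\leq\|x_0-x_1\|_M^2+\eta$, dominated convergence gives
\[
\E[\hat\delta^N\hat\delta^{N\prime}]=F\E[\hat r^N\hat r^{N\prime}]F'+\E[(\hat\rho^N)^2]F^\circ F^{\circ\prime}\to\tau^2F^\circ F^{\circ\prime}=\Var(y_0\mid x_0).
\]
For positive definite $V$, the vectors $x_0$ and $y_0^\pre$ determine each other. Monotonicity is Proposition~\ref{prop:single}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:double}]
Conditioning on the scales and the pre-treatment data gives
\[
R_T(N)=2-T^{-2}+\E Z,\qquad Z=\sum_{i=1}^N\omega_i^2(\hat w_i^N)^2.
\]
This yields $R_T(1)\to4$. For fixed $T$, the block argument above gives $Z\leq T^2\|\hat w^N\|^2\to0$, and hence the limit in $N$.

Call unit $i$ noisy if $\omega_i=T$, and let $N=2$. If no unit is noisy, then $Z\to1/2$ in probability by the law of large numbers. The event that only the target is noisy, and the event that at least two units are, each contribute $O(T^{-2})$ to $\E Z$. If only control $1$ is noisy, then $\hat w_1\leq\|y_0^\pre-y_2^\pre\|/\|y_1^\pre-y_2^\pre\|\to0$ in probability. This event has probability at most $T^{-2}$, and $Z\leq T^2\hat w_1^2+1$ on it, so it contributes $o(1)$. Control $2$ is symmetric. Thus $R_T(2)\to5/2$.

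For $N=2T^3$ we use Gordon's inequality and its convex counterpart \citep{toh}. Let $\Xi\in\R^{T\times(N+1)}$, $g\in\R^T$, and $h\in\R^{N+1}$ have independent standard normal entries. For a compact set $\mathcal U$, put
\[
\Lambda(\mathcal U)=\min_{u\in\mathcal U}\|\Xi u\|,\qquad
\lambda(\mathcal U)=\min_{u\in\mathcal U}\big(\|u\|\|g\|+h'u\big)_+.
\]
Then $\Pr(\Lambda<c)\leq2\Pr(\lambda\leq c)$ for all $c$. If $\mathcal U$ is convex, then also $\Pr(\Lambda>c)\leq2\Pr(\lambda\geq c)$.

Condition on scales such that $\omega_0=1$ and the set $J$ of noisy controls has $\big||J|-2T\big|\leq T^{2/3}$. This event has probability tending to one, and the estimates below are uniform over it. The pre-treatment residual is $\Xi u(w)$, with $u(w)=(1,-\omega_1w_1,\ldots,-\omega_Nw_N)'$. Write $b(w)=(Tw_i)_{i\in J}$. Fix $K>0$, and let $\mathcal U=u(\W_N)$ and $\mathcal U_K=\{u(w);w\in\W_N,\|b(w)\|\leq K\}$. In probability,
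\[
\frac{\|g\|}{\sqrt T}\to1,\qquad \frac{\|(h_J)_+\|}{\sqrt T}\to1,\qquad
\sup_w\frac{|h'u(w)+h_J'b(w)|}{\sqrt T}\leq\frac{2\max_i|h_i|}{\sqrt T}\to0.
\]
The function $q(K)=\sqrt{1+K^2}-K$ is positive and strictly decreasing. Since $\|u\|^2\geq1+\|b\|^2$ and $b\geq0$, we obtain $\lambda(\mathcal U_K)/\sqrt T\geq q(K)-o_P(1)$.

Now choose $b=2K(h_J)_+/\|(h_J)_+\|$. This uses total weight at most $2K\sqrt{|J|}/T\to0$, and we spread the rest equally over the other controls. Then $\|u\|^2\to1+4K^2$, so $\lambda(\mathcal U)/\sqrt T\leq q(2K)+o_P(1)$. The two comparison inequalities give $\Lambda(\mathcal U)<\Lambda(\mathcal U_K)$ with probability tending to one. On that event, $Z\geq\|b(\hat w^N)\|^2>K^2$. Since $K$ was arbitrary, $\E Z\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:selection}]
For fixed steps, the criterion is $\Delta^2+2\Delta(\xi_{01}-\sum_iw_i\xi_{i1})+O(1)$, uniformly in $w$. As $\Delta\to\infty$, the weights therefore concentrate on the almost surely unique control $i^*$ with the largest $\xi_{i1}$. By dominated convergence,
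\[
R(N)\to\E[(y_{03}-y_{i^*3})^2]=3+\E[(\max_i\xi_{i1})^2]+2.
\]
This limit diverges with $N$, while $R(1)=6$ for every $\Delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:order}]
Fix $N\geq2$, and write $\mathcal E_N$ for the expectation in the proposition. We show $\mathcal E_{N-1}\geq\mathcal E_N$ for all $d$, $M$, $\tau$, and $\eta$. By monotone convergence, we may take $f$ bounded.

\step{Step 1: Reduction to $\eta=0$ and $d\geq N$.}
Suppose the claim holds in this case, and let $\eta>0$. Append $p\geq N$ independent coordinates to each $x_i$, again with variance $1$ for controls and $\tau^2$ for the target. Give each of them the eigenvalue $\eta/p$ and drop the penalty. As $p\to\infty$, their contribution to the criterion converges to $\eta(\tau^2+\|w\|^2)$, almost surely and uniformly on the simplex. The minimizers thus converge to the unique ridge weights. Applying the claim to a function that ignores the new coordinates gives the result for $\eta>0$. Ridge weights converge to minimum-norm weights as $\eta\downarrow0$, which gives the result for $\eta=0$ and every $d$.

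From now on, $\eta=0$ and $d\geq N$. We write $f$ as a function of $(z_1^2,\ldots,z_d^2,\rho)$, extend it to $\R^{d+1}$ by taking positive parts of the arguments, and mollify. It then suffices to treat smooth $f(z,\rho)$ with polynomially bounded derivatives and
\begin{equation}\label{eq:signs}
z_l\,\partial_{z_l}f\geq0\quad\text{for all }l,\qquad g:=\rho\,\partial_\rho f\geq0.
\end{equation}
Below, $\nabla$ is the gradient in $z$.

\step{Step 2: A path from $N$ to $N-1$ controls.}
Almost surely, $x_0,\ldots,x_N$ are affinely independent. For $\theta\geq0$, let $w(\theta)$ be the unique minimizer of $\frac12r'Mr+\theta w_1$ on $\W_N$. This path is continuous, and it is affine with constant support on each of finitely many intervals. It starts at $\hat w^N$, and for large $\theta$ it is the estimator based on controls $2,\ldots,N$. It moves only when its support contains control $1$ and at least one other. By symmetry,
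\begin{equation}\label{eq:path}
\mathcal E_{N-1}-\mathcal E_N=\sum_{k=2}^N\binom{N-1}{k-1}\mathcal J_k,\qquad
\mathcal J_k=\int_0^\infty\E\Big[\tfrac{d}{d\theta}f(z,\rho);\ \supp w(\theta)=\{1,\ldots,k\}\Big]d\theta.
\end{equation}
We check absolute convergence in Step 3.

Fix $k$, and let $m=k-1$ and $L=\{v\in\R^k;\1'v=0\}$. For $w\in\W_k$, define
\begin{gather*}
v=w-\1/k,\qquad e=(1,0,\ldots,0)'-\1/k,\qquad t=e'v=w_1-1/k,\\
\epsilon=\|e\|^2=1-1/k,\qquad \kappa=\tau^2+1/k,\qquad Q(t)=\kappa\epsilon+t^2.
\end{gather*}
Then $\rho^2=\kappa+\|v\|^2$ and $-1/k\leq t\leq\epsilon$. Let $\bar x$ be the mean of $x_1,\ldots,x_k$, and define $B:L\to\R^d$ by $Bv=\sum_{i\leq k}v_ix_i$. In any orthonormal basis of $L$, the matrix $B$ is standard Gaussian and independent of $(x_0,\bar x)$. Put $H=B'MB$.

By the Karush--Kuhn--Tucker conditions, the support is $\{1,\ldots,k\}$ exactly when the solution $(r,v)$ of
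\begin{equation}\label{eq:kkt}
r+Bv=x_0-\bar x,\qquad B'Mr=\theta e
\end{equation}
has $v+\1/k>0$ and $x_j'Mr\leq x_2'Mr$ for all $j>k$. On such an interval, the derivatives in $\theta$ are $\dot v=-H^{-1}e$ and $\dot r=BH^{-1}e$. Hence
\begin{equation}\label{eq:velocity}
\rho\dot\rho=-v'H^{-1}e,\qquad \rho\dot z=\tilde BH^{-1}e,\qquad\text{where }\tilde B=B+zv'/\rho.
\end{equation}

\step{Step 3: The distribution along the path.}
Let $p_0$ be the density of $x_0$, and let $p_r$ be the density of $B'Mr$ for fixed $r\neq0$. For the solution of \eqref{eq:kkt} and any measurable $\varphi\geq0$,
\begin{equation}\label{eq:kr}
\E\varphi(r,v,B,\bar x)=\int_{\R^d}\int_Lp_r(\theta e)\,
\E\big[\varphi(r,v,B,\bar x)\,\det H\;p_0(\bar x+r+Bv)\,\big|\,B'Mr=\theta e\big]\,dv\,dr.
\end{equation}
To verify this, replace $\theta e$ by a general $b\in L$. Given $(B,\bar x)$, the map $(r,v)\mapsto(x_0,b)$ is affine with absolute Jacobian $\det H$. Changing variables proves \eqref{eq:kr} for almost every $b$. Both sides are continuous in $b$ when $\varphi$ is continuous with compact support in $\{r\neq0,\det H>0\}$. So the two measures agree for every $b$.

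For $z=r/\rho\neq0$, define
\begin{gather*}
n=\frac{Mz}{\|Mz\|},\qquad \sigma=n'z>0,\qquad z_\perp=z-\sigma n,\qquad
\gamma(z)=(2\pi)^{-(d-1)/2}e^{-\|z_\perp\|^2/2},\\
s=n'r=\rho\sigma,\qquad \vartheta=\theta/\|Mr\|.
\end{gather*}
Let $\phi,\Phi$ be the standard normal density and distribution function, and $\phi_\tau$ the $\mathcal N(0,\tau^2)$ density. The conditioning in \eqref{eq:kr} fixes $B'n=\vartheta e$ and leaves the part of $B$ orthogonal to $n$ standard Gaussian. We integrate out $\bar x$ separately along $n$ and on $n^\perp$.

Along $n$, write $n'\bar x=c+\vartheta/k$. Then $n'x_1=c+\vartheta$, $n'x_2=\dots=n'x_k=c$, and $n'x_0=c+s+\vartheta w_1$. The density of $n'\bar x$ times $p_r(\theta e)$ equals $\sqrt k\,\|Mr\|^{-m}\phi(c+\vartheta)\phi(c)^{k-1}$. The conditions on the controls $j>k$ hold with probability $\Phi(c)^{N-k}$. Integrating over $c$ gives the factor $\sqrt k\,\|Mr\|^{-m}\psi$, where
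\begin{equation}\label{eq:psi}
\psi(t,s,\vartheta)=\int_\R\phi_\tau\big(c+s+\vartheta(t+1/k)\big)\,\phi(c+\vartheta)\,\phi(c)^{k-1}\,\Phi(c)^{N-k}\,dc.
\end{equation}

On $n^\perp$, the weight $p_0$ conditions the projection of $x_0-\bar x-Bv$, which is $\mathcal N(0,\rho^2\I)$ on that space, to equal $\rho z_\perp$. This gives the factor $\rho^{1-d}\gamma(z)$ and a Gaussian law for $B$, whose expectation we denote by $\E_*$. To describe it for $v\neq0$, take an orthonormal basis of $L$ that starts with $v/\|v\|$ and in which $e=(\alpha_1,\alpha_2,0,\ldots,0)'$. Thus $\alpha_1=t/\|v\|$ and $\alpha_1^2+\alpha_2^2=\epsilon$, with $\alpha_2=0$ if $m=1$. Under $\E_*$, the columns of $B$ are
\begin{equation}\label{eq:columns}
B_1=\vartheta\alpha_1n-\frac{\|v\|}{\rho}z_\perp+\frac{\sqrt\kappa}{\rho}G_1,\qquad
B_j=\vartheta\alpha_jn+G_j\quad(j\geq2),
\end{equation}
with $G_1,\ldots,G_m$ independent and standard normal on $n^\perp$.

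Finally, substitute $dr=\rho^d\,dz$, $d\theta=\rho\|Mz\|\,d\vartheta$, and $dv=\sqrt k\,dw$, where $dw=dw_1\cdots dw_{k-1}$. We obtain
\begin{equation}\label{eq:Jk}
\mathcal J_k=k\int_{\R^d}\int_{\W_k}\int_0^\infty\rho^{2-m}\|Mz\|^{1-m}\gamma\,\psi\;
\E_*\big[\det H\,(\dot z'\nabla f+\dot\rho\,\partial_\rho f)\big]\,d\vartheta\,dw\,dz.
\end{equation}
Since $k\geq2$ and $s\geq\tau\sigma$, we have $\gamma\psi\leq C\exp(-(\|z\|^2+\vartheta^2)/C)$ for a constant $C$, uniformly in $w$. By \eqref{eq:velocity}, the term in brackets is bounded by a polynomial in $(B,z)$. As $m<d$, the singularity at $z=0$ is integrable. Thus \eqref{eq:path} and \eqref{eq:Jk} converge absolutely.

\step{Step 4: Average velocities.}
For $I\subseteq\{1,\ldots,d\}$, let $\mu_I=\prod_{l\in I}\mu_l$, and let $\pi_j=\sum_{|I|=j}\mu_I$. Let $P_j$ be the diagonal matrix with entries $(P_j)_{ll}=\sum_{|I|=j,\,l\notin I}\mu_I$. Then $P_0=\I$ and
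\begin{equation}\label{eq:newton}
MP_{j-1}=\pi_j\I-P_j,\qquad \tr(MP_{j-1})=j\pi_j.
\end{equation}
Write $[a_1,\ldots,a_j\,;\,b_1,\ldots,b_j]$ for the determinant of the matrix with entries $a_i'Mb_l$. For fixed $a\in\R^d$,
\begin{equation}\label{eq:dets}
\E[G_1,\ldots,G_j\,;\,G_1,\ldots,G_j]=j!\,n'P_jn,\qquad
\E[a,G_1,\ldots,G_j\,;\,n,G_1,\ldots,G_j]=j!\,a'MP_jn.
\end{equation}
Indeed, by the Cauchy--Binet formula the first expectation is $j!\sum_{|I|=j}\mu_I(1-\sum_{l\in I}n_l^2)$. In the second, add an independent standard normal multiple of $n$ to each $G_i$. The additions have no effect in the right list, which contains $n$, and then average out of the left list. The vectors are now standard normal on $\R^d$, and Cauchy--Binet gives $j!\sum_{|I|=j+1}\mu_I\sum_{l\in I}a_ln_l$.

We claim that
\begin{align}
\E_*[\det H\,\rho\dot\rho]&=(m-1)!\Big(-t\,n'P_{m-1}n+\frac{\vartheta}{\rho}\,\frac{\epsilon\|v\|^2-t^2}{m-1}\,n'P_{m-1}z_\perp\Big),\label{eq:rhodot}\\
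\E_*[\det H\,\rho\dot z]&=(m-1)!\,\rho^{-2}\big(\vartheta Q(t)+ts\big)\,P_{m-1}n.\label{eq:zdot}
\end{align}
Here and below, terms with denominator $m-1$ are omitted when $m=1$.

For $m=1$, \eqref{eq:rhodot} is immediate from \eqref{eq:velocity}. For $m\geq2$,
\[
v'\adj(H)e=\|v\|\,[\alpha_1B_2-\alpha_2B_1,G_3,\ldots,G_m\,;\,B_2,G_3,\ldots,G_m].
\]
By \eqref{eq:columns}, the first vector on the left is $\alpha_1G_2+\alpha_2(\|v\|z_\perp-\sqrt\kappa G_1)/\rho$. By \eqref{eq:dets}, the expectation is therefore
\[
(m-1)!\,t\,n'P_{m-1}n+(m-2)!\,\vartheta\alpha_2^2\|v\|^2\rho^{-1}z_\perp'MP_{m-2}n.
\]
Now $\alpha_2^2\|v\|^2=\epsilon\|v\|^2-t^2$, and $z_\perp'MP_{m-2}n=-z_\perp'P_{m-1}n$ by \eqref{eq:newton}. This proves \eqref{eq:rhodot}.

For \eqref{eq:zdot}, note that $B'M\tilde B=H+\theta ev'/\rho^2$ by \eqref{eq:kkt}. Cramer's rule then gives $\adj(H)e=\adj(B'M\tilde B)e$. Expanding along rows, for any $a\in\R^d$,
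\[
a'M\tilde B\adj(H)e=\sum_{j=1}^m\alpha_j\,[B_1,\ldots,B_{j-1},a,B_{j+1},\ldots,B_m\,;\,\tilde B_1,\ldots,\tilde B_m].
\]
The mean of $\tilde B_1$ is $(\vartheta\alpha_1+\|v\|\sigma/\rho)n$, and the mean of $\tilde B_j$ is $\vartheta\alpha_jn$ for $j\geq2$. In term $j$, the vector $G_j$ occurs only in $\tilde B_j$, so we may replace $\tilde B_j$ by its mean. The means of the other $\tilde B_i$ then drop out, because they are also multiples of $n$. The determinant is linear in each remaining $G_i$ on the right, so the means of the $B_i$ on the left contribute nothing in expectation. By \eqref{eq:dets}, the expectation of the sum is $(m-1)!\,a'MP_{m-1}n$ times
\[
\alpha_1\Big(\vartheta\alpha_1+\frac{\|v\|\sigma}{\rho}\Big)+\vartheta\alpha_2^2\frac{\kappa}{\rho^2}=\frac{\vartheta Q(t)+ts}{\rho^2}.
\]
This proves \eqref{eq:zdot}.

To collect terms, define the following functions of $z$ and of $(t,s)$:
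\begin{gather*}
\va_j=\gamma\,\|Mz\|^{-j}P_jn,\qquad A_j=\va_j'n,\qquad C_j=\va_j'z_\perp,\\
\Psi(t,s)=\int_0^\infty\psi(t,s,\vartheta)\,d\vartheta,\qquad
D(t,s)=\int_{-1/k}^t\int_0^\infty\vartheta\,\psi(x,s,\vartheta)\,d\vartheta\,dx.
\end{gather*}
Define $\tilde\psi$ and $\tilde D$ like $\psi$ and $D$, with $\Phi^{N-k}$ in \eqref{eq:psi} replaced by $\frac1k\frac{d}{dc}\Phi^{N-k}\geq0$. They vanish if $k=N$. Subscripts $t,s,\vartheta$ denote partial derivatives. With $b_k=\binom{N-1}{k-1}k\,(k-2)!$, equations \eqref{eq:path}, \eqref{eq:Jk}, \eqref{eq:rhodot}, and \eqref{eq:zdot} give $\mathcal E_{N-1}-\mathcal E_N=\sum_{k=2}^Nb_k\mathcal I_k$, where
\begin{equation}\label{eq:Ik}
\mathcal I_k=\int_{\R^d}\int_{\W_k}\rho^{-k}\Big\{(QD_t+ts\Psi)\,\va_{m-1}'\nabla f
+g\Big(-t\rho\Psi A_{m-1}+\frac{\epsilon\|v\|^2-t^2}{m-1}D_tC_{m-1}\Big)\Big\}dw\,dz.
\end{equation}

\step{Step 5: Signs and derivatives of the coefficients.}
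Clearly $A_j\geq0$ and $C_0=0$. Each coordinate of $\va_j$ is a non-negative multiple of the same coordinate of $z$, so $\va_j'\nabla f\geq0$ by \eqref{eq:signs}. Next,
\[
n'P_jz_\perp=\|Mz\|\Big(\sum_ln_l^2\frac{(P_j)_{ll}}{\mu_l}-\sum_ln_l^2(P_j)_{ll}\sum_l\frac{n_l^2}{\mu_l}\Big).
\]
The term in parentheses is a covariance under the probabilities $n_l^2$. Since $\mu_l\leq\mu_i$ implies $(P_j)_{ll}\geq(P_j)_{ii}$, the two sequences are similarly ordered. Hence $C_j\geq0$.

Differentiation gives $\nabla\sigma=n+Mz_\perp/\|Mz\|$ and $\nabla\log\gamma=-z_\perp+\sigma Mz_\perp/\|Mz\|$. By \eqref{eq:newton},
\[
\va_{m-1}'Mz_\perp/\|Mz\|=-C_m,\qquad
\dv_z\big(\|Mz\|^{-m}P_{m-1}Mz\big)=m\|Mz\|^{-m}n'P_mn.
\]
It follows that
\begin{equation}\label{eq:div}
\va_{m-1}'\nabla\sigma=A_{m-1}-C_m,\qquad
\dv_z\va_{m-1}=mA_m-C_{m-1}-\sigma C_m.
\end{equation}

Let $\Av$ denote the average under surface measure over a slice $\{w\in\W_k;\|v\|=\text{const}\}$, with counting measure if $k=2$. For fixed $z$, both $\rho$ and $s$ are constant on a slice. Permutation symmetry gives $\Av t=0$. Since $\psi_t=\vartheta\psi_s$, we have $D_s(t,s)=\Psi(t,s)-\Psi(-1/k,s)$. We may therefore exchange $t\Psi$ and $tD_s$ whenever we integrate them against a function of $(z,\rho)$.

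\step{Step 6: Three integrations by parts.}
For a vector field $X$ with values in $L$, the divergence theorem reads
\begin{equation}\label{eq:gauss}
\int_{\W_k}\dv_vX\,dw=-\sum_{j=1}^k\int_{\{w_j=0\}}X_j\,dw,
\end{equation}
where each facet is identified with $\W_{k-1}$.

First take $U=\kappa e+tv$. Its directional derivatives are $\partial_Ut=Q$, $\partial_U\rho=t\rho$, and $\partial_Us=ts$. Also $\dv_vU=kt$, so $\rho^{-k}U$ is divergence-free. We have
\[
\partial_UD=QD_t+tsD_s,\qquad \partial_U(\va_{m-1}'\nabla f)=t\,\va_{m-1}'\nabla g.
\]
Apply \eqref{eq:gauss} to $\rho^{-k}D\,(\va_{m-1}'\nabla f)\,U$. On the facet $w_1=0$ we have $D=0$. On any other facet $w_j=0$ we have $D\geq0$ and $U_j=-(\tau^2+w_1)/k<0$. The right side of \eqref{eq:gauss} is thus non-negative, and
\[
\int_{\W_k}\rho^{-k}(QD_t+ts\Psi)\,\va_{m-1}'\nabla f\,dw\geq-\int_{\W_k}\rho^{-k}\,tD\,\va_{m-1}'\nabla g\,dw.
\]

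Second, integrate in $z$ for fixed $w$. By \eqref{eq:div} and $s=\rho\sigma$,
\[
-\int D\,\va_{m-1}'\nabla g\,dz=\int g\big(D(mA_m-C_{m-1}-\sigma C_m)+\rho D_s(A_{m-1}-C_m)\big)\,dz.
\]
There is no boundary term at infinity because of Gaussian decay. There is none at the origin because $\va_{m-1}=O(\|z\|^{1-m})$ and $m<d$. When we substitute into \eqref{eq:Ik}, the terms in $A_{m-1}$ cancel, which leaves
\begin{equation}\label{eq:Ik2}
\mathcal I_k\geq\int_{\R^d}\int_{\W_k}\rho^{-k}g\Big\{m\,tD\,A_m-\frac{t(sD+\rho^2\Psi)}{\rho}C_m
+\Big(\frac{\epsilon\|v\|^2-t^2}{m-1}D_t-tD\Big)C_{m-1}\Big\}dw\,dz.
\end{equation}

Third, consider the term in $C_{m-1}$, which vanishes for $k=2$. For $k\geq3$, take $\tilde U=\|v\|^2e-tv$. Then $\partial_{\tilde U}\rho=0$, $\partial_{\tilde U}t=\epsilon\|v\|^2-t^2$, and $\dv_v\tilde U=-(m-1)t$. The coefficient of $C_{m-1}$ is therefore $\dv_v(D\tilde U)/(m-1)$. On a facet $w_j=0$ with $j\neq1$, we have $-\tilde U_j=(\|v\|^2-t)/k=(\|w\|^2-w_1)/k$. By \eqref{eq:gauss}, this term contributes
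\[
\frac{k-1}{k(k-2)}\int_{\R^d}\int_{\W_{k-1}}\rho^{-k}g\,C_{k-2}\,(\|w\|^2-w_1)\,D^{(k)}\,dw\,dz,
\]
where the superscript records the level $k$ at which $D$ is defined.

This is an integral over the simplex of the next lower level, and we move it there. As functions of $(w_1,s)$, the definitions give $\frac{N-k}{k}D^{(k+1)}=\tilde D^{(k)}$. The constants satisfy $b_{k+1}\frac{k}{(k+1)(k-1)}=b_k\frac{N-k}{k}$. Summing \eqref{eq:Ik2} over $k$, we arrive at
\begin{equation}\label{eq:final}
\mathcal E_{N-1}-\mathcal E_N\geq\sum_{k=2}^Nb_k\int_{\R^d}\int_{\W_k}\rho^{-k}g\,\Big\{m\,A_m\,tD+\frac{C_m}{\rho}\,\Gamma\Big\}\,dw\,dz,
\end{equation}
where
\[
\Gamma=-t(sD+\rho^2\Psi)+(\|v\|^2-t)\tilde D.
\]
The factors $g,A_m,C_m$ are non-negative and constant on slices. Since $D$ increases in $t$, we have $\Av(tD)=\Av\big(t\,(D(t,s)-D(0,s))\big)\geq0$. It remains to prove $\Av\Gamma\geq0$.

\step{Step 7: The inequality on a slice.}
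Fix $s>0$ and a slice, and suppress $s$ in the notation. We first derive a differential equation for $\Psi$. Write $\langle\cdot\rangle$ for integration in $c$ against the integrand of \eqref{eq:psi}. Put $\bar c=c+\vartheta/k$ and $u=(\bar c+s+\vartheta t)/\tau^2$. Integration by parts in $c$ gives
\[
\tilde\psi=\langle u/k+\bar c\rangle=\kappa\langle u\rangle-(s+\vartheta t)\psi.
\]
Differentiating \eqref{eq:psi} gives $\psi_t=-\vartheta\langle u\rangle$ and $\psi_\vartheta=-t\langle u\rangle-\tilde\psi-\epsilon\vartheta\psi$. Hence
\[
\kappa\psi_t=-\vartheta\tilde\psi-\vartheta(s+\vartheta t)\psi,\qquad
\vartheta\psi_\vartheta=t\psi_t-\vartheta\tilde\psi-\epsilon\vartheta^2\psi.
\]
Integrate both equations over $\vartheta>0$, use $\int\vartheta\psi_\vartheta\,d\vartheta=-\Psi$, and eliminate $\int\vartheta^2\psi\,d\vartheta$. This yields
\[
Q\Psi_t+t\Psi=-K,\qquad K(t):=\epsilon sD_t+(\epsilon-t)\tilde D_t\geq0.
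\]
Equivalently, $(\sqrt Q\,\Psi)_t=-K/\sqrt Q$.

Let $h(t)=t/\sqrt{Q(t)}$ and $\chi=\sqrt{Q(0)}\,\Psi(0)\geq0$. Because $t^2\leq\epsilon\|v\|^2$, we have $Q(x)\leq\epsilon\rho^2$ for $|x|\leq|t|$. For either sign of $t$, it follows that
\begin{equation}\label{eq:pointwise}
-t\Psi(t)=-\chi h(t)+h(t)\int_0^t\frac{K(x)}{\sqrt{Q(x)}}\,dx
\geq-\chi h(t)+\frac{t}{\epsilon\rho^2}\int_0^tK(x)\,dx.
\end{equation}

We next show that $\Av h\leq0$. The function $h_0(t)=h(t)-t/\sqrt{Q(1/k)}$ has the same average as $h$. It is odd, non-negative on $[0,1/k]$, and non-positive on $[-1/k,0]$ and on $[1/k,\infty)$. The reflection $v\mapsto v-2te/\epsilon$ preserves $\|v\|$ and surface measure, and it sends $t$ to $-t$. For $0<t\leq1/k$ it maps the slice into itself, since the first weight becomes $1/k-t\geq0$ and all other weights increase. The positive part of $h_0$ is therefore offset by its mirror image, and $\Av h=\Av h_0\leq0$.

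Averaging \eqref{eq:pointwise} and using $\Av t=0$ now gives
\[
-\rho^2\Av(t\Psi)\geq\Av\big(t(sD+\tilde D)\big)-\frac1\epsilon\Av\Big(t\int_0^tx\,\tilde D_t(x)\,dx\Big).
\]
The expression in the last average is non-positive for $t\leq0$ and at most $t^2\tilde D(t)$ for $t>0$. In both cases it is at most $\epsilon\|v\|^2\tilde D(t)$. Thus
\[
-\rho^2\Av(t\Psi)\geq\Av\big(tsD+(t-\|v\|^2)\tilde D\big),
\]
which is $\Av\Gamma\geq0$. By \eqref{eq:final}, $\mathcal E_{N-1}\geq\mathcal E_N$.
\end{proof}

\end{document}
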